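\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}

\title{A Short PAC Analysis of Directed Delayed Q-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that Directed Delayed Q-learning (Oh and Iyengar, 2018) is PAC-MDP. A one-step supermartingale inequality replaces the usual machinery of known state-action MDPs, escape events and truncated horizons. The only outside results used are the inequalities of Hoeffding and Ville. The proof also improves the sample complexity from $\widetilde O(SA/(\epsilon^4(1-\gamma)^8))$ to $\widetilde O(SA/(\epsilon^3(1-\gamma)^6))$.
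\end{abstract}

\section{Introduction}

A reinforcement learning agent must try unfamiliar actions to discover reward, and it pays for each trial that turns out badly. Exploration bonuses steer these trials toward what is least known. \citet{oh} add to Delayed Q-learning a bonus that looks many steps ahead. Their main theorem states that, for suitable parameters and with probability at least $1-\delta$, the resulting algorithm is $\epsilon$-optimal on all but
\begin{equation}\label{eq:old}
O\left(\frac{SA}{\epsilon^4(1-\gamma)^8}\ln\frac1\delta\,\ln\frac1{\epsilon(1-\gamma)}\,\ln\frac{SA}{\delta\epsilon(1-\gamma)}\right)
\end{equation}
timesteps. Much of the work is done by two results quoted from \citet{sll}: a general PAC-MDP theorem and a bound on the number of escape events.

We prove the theorem, with a smaller bound, without either result. There are two steps. First, the update test itself bounds the total amount by which Bellman errors along the trajectory exceed a small threshold. Second, one explicit supermartingale turns this total into a bound on the number of mistakes. The bonus enters only through a deterministic upper bound, so its estimates need no concentration argument.

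Two details of the original presentation need correction: the order of two statements in the pseudocode (Section~\ref{sec:alg}), and the size of the bonus chosen in its appendix, for which the conclusion can fail (Section~\ref{sec:main}).

\section{Preliminaries}

\subsection{Markov decision processes}

Let $M$ be an MDP with $S$ states, $A$ actions, discount factor $\gamma\in[0,1)$ and random rewards in $[0,1]$, the normalization used in the analysis of \citet{oh}. Write $H=1/(1-\gamma)$ and $x^+=\max(x,0)$. For a function $f$ on states, let
\[
\T f(s,a)=\EE[\,r+\gamma f(s')\mid s,a\,],
\]
where $(r,s')$ is the reward and next state. The optimal value functions satisfy $Q^*=\T V^*\le H$ and $V^*(s)=\max_aQ^*(s,a)$.

An algorithm $\mathfrak A$ generates $s_1,a_1,r_1,s_2,\dots$. Let $\mathcal F_t$ be the history up to and including $s_t$, and let $\EE_t=\EE[\,\cdot\mid\mathcal F_t]$. The value of the algorithm at time $t$ is
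\[
v_t=V_M^{\mathfrak A_t}(s_t)=\EE_t\sum_{k\ge0}\gamma^kr_{t+k},
\qquad\text{so that}\qquad v_t=\EE_t[r_t+\gamma v_{t+1}].
\]

\subsection{Sample Complexity}

\begin{definition}[\citealp{kakade}]
Timestep $t$ is a \emph{mistake} if $v_t<V^*(s_t)-\epsilon$. A \emph{sample complexity bound} is a bound on the total number of mistakes that holds with probability at least $1-\delta$, for every MDP and initial state.
\end{definition}

PAC-MDP means that some such bound is polynomial in $S$, $A$, $H$, $1/\epsilon$ and $\ln(1/\delta)$. We assume $\epsilon<H$ and $\delta<1$, since otherwise there is nothing to prove. Logarithms inside $O(\cdot)$ are read as at least $1$.

\subsection{Previous sample complexity results}

The division into known and unknown parts of an MDP goes back to \citet{ks}. \citet{s06,sll} adapted it to prove \eqref{eq:old} for Delayed Q-learning. They build an auxiliary MDP from the pairs with small Bellman error and compare it with $M$ over a truncated horizon. They then show that a mistake makes an update or an escape from these pairs likely, and count the escapes. The analyses of \citet{oh} and \citet{zt} follow this route, and we know of no simpler one for these algorithms. We keep three of its elementary steps: counting attempted updates, applying Hoeffding's inequality to a frozen value function, and proving optimism by induction.

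Other model-free algorithms have better bounds. \citet{dong} obtain $\widetilde O(SAH^7/\epsilon^2)$, and \citet{zzj} obtain $\widetilde O(SAH^{5.5}/\epsilon^2)$, or $\widetilde O(SAH^3/\epsilon^2)$ for small $\epsilon$. The latter analysis is the closest to ours. From it we take the idea of summing clipped Bellman errors, each split into a confidence width and a telescoping drift; clipping was used earlier by \citet{sj}. Their passage from this sum to sample complexity still truncates the horizon.

We use instead a one-step recursion for $v_t$, as \citet{hzg} do for regret. There Azuma's inequality leaves a term that grows with time. Theorem~\ref{thm:tool} below avoids such a term by the standard method of exponential supermartingales \citep{howard}. For $\gamma=0$ it is a familiar Borel--Cantelli estimate \citep{freedman}.

\subsection{$E$-values}

The $E$-values of \citet{dora} are action values learned with zero rewards and a separate discount factor $\gamma_E\in(0,1)$. They decay with experience, so that $\log_\eta E$, for a base $\eta\in(0,1)$, acts as a visit count. The associated bonus, with weight $\lambda\ge0$, is
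\[
\phi(E)=\lambda/\sqrt{\log_\eta E},\qquad 0<E<1.
\]
It is nonnegative and nondecreasing in $E$.

\section{Directed Delayed Q-learning}\label{sec:alg}

The algorithm of \citet{oh} stores tables $Q$ and $E$. Write $Q'=Q+\phi(E)$ and $V'(s)=\max_aQ'(s,a)$. A subscript $t$ refers to the start of timestep $t$. The remaining parameters are $\epsilon_1\in(0,1)$ and an integer $m$. As in their analysis, $\eta=1-\epsilon_1$ and $\rho=\epsilon_1\sqrt m$.

\medskip\noindent\textbf{Algorithm 1.} Set $t^*=0$. For every pair, set $Q=H$, $E=1-\epsilon_1$, $n=b=0$ and $\mathit{LEARN}=\text{true}$. At each time $t$, in state $s$:
\begin{enumerate}
\item Play an action $a$ maximizing $Q'(s,a)$, with ties broken in a fixed order. Observe $(r,s')$. Below, $n,b,\tilde Q,\tilde E$ and $\mathit{LEARN}$ are those of the pair $(s,a)$.
\item If $b\le t^*$, set $\mathit{LEARN}$ to true. If it is still false, \emph{discard} the visit and skip steps 3--6.
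\item Increase $n$ by one. Let $\tilde Q$ and $\tilde E$ be the running means of $r+\gamma\max_{a'}Q(s',a')$ and $\gamma_E\max_{a'}E(s',a')$ over these $n$ visits, each term evaluated when observed.
\item If
\begin{equation}\label{eq:test}
Q'(s,a)-\bigl(\tilde Q+\rho/\sqrt n+\phi(\tilde E)\bigr)\ge\epsilon_1,
\end{equation}
then \emph{update}: $Q(s,a)\leftarrow\tilde Q+\rho/\sqrt n$, $E(s,a)\leftarrow\tilde E$ and $t^*\leftarrow t$.
\item Otherwise, if $n=m$ and $b>t^*$, set $\mathit{LEARN}$ to false.
\item If there was an update or $n=m$, set $n\leftarrow0$ and $b\leftarrow t$.
\end{enumerate}

The original listing puts $b\leftarrow t$ just before the check $b>t^*$, which makes the check vacuous. We treat this as a misprint and make no claim about that order. Oh and Iyengar specify that the flags are maintained as in Delayed Q-learning, and their Lemma~3 relies on this. Steps 5 and 6 follow that specification.

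\subsection{Update Criteria}

An \emph{attempt} consists of the visits to a pair that are counted by $n$ from one reset to the next. It \emph{succeeds} if it ends in an update, and \emph{fails} if it reaches $m$ visits without one. The last attempt of a pair may remain unfinished. The flags matter only through two facts.
\begin{itemize}
\item[(L1)] If a visit is discarded, then the pair's latest attempt failed, and no pair has been updated since that attempt began. This follows from the comparisons with $t^*$ in steps 5 and 2.
\item[(L2)] In a stretch of time without updates, each pair fails at most twice. Indeed, the first failure makes $b>t^*$, and the second turns the flag off for the rest of the stretch.
\end{itemize}
The $E$-values matter only through one. By induction $0<E\le\eta$, so in every test $\tilde E\le\gamma_E\eta$ and
\begin{equation}\label{eq:beta}
\phi(\tilde E)\le\beta:=\frac{\lambda}{\sqrt{1+\log_\eta\gamma_E}}.
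\end{equation}

\subsection{Main Theoretical Result}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $M$ be any MDP and let $\gamma_E\in(0,1)$. Choose $\epsilon_1>0$ and $\lambda\in[0,1]$ with
\begin{equation}\label{eq:cond}
4\epsilon_1+\beta\le\epsilon(1-\gamma),
\end{equation}
and put $\kappa=(H+1)/\epsilon_1$ and $m=\lceil3\kappa^2\ln(3SA\kappa/\delta)\rceil$. With probability at least $1-\delta$, Directed Delayed Q-learning satisfies $V_M^{\mathfrak A_t}(s_t)\ge V^*(s_t)-\epsilon$ on all but $30SAm\kappa$ timesteps.

In particular, for $\epsilon_1=\epsilon(1-\gamma)/5$ and any $0\le\lambda\le\min\{1,\epsilon_1\sqrt{1+\log_\eta\gamma_E}\}$, the sample complexity is
\begin{equation}\label{eq:new}
O\left(\frac{SA}{\epsilon^3(1-\gamma)^6}\ln\frac{SA}{\delta\epsilon(1-\gamma)}\right),
\end{equation}
with an absolute constant.
\end{theorem}

The proof is in Appendix~\ref{app:proof}. Since $\epsilon(1-\gamma)^2<1$, the bound \eqref{eq:new} implies \eqref{eq:old}, for every $\gamma_E$.

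The theorem of \citet{oh} leaves the parameters to their appendix. Their $\epsilon_1$ and $m$ agree with ours up to constant factors, but they take $\lambda=\epsilon_1\sqrt{\log_\eta\epsilon_1}$ regardless of $\gamma_E$. Appendix~\ref{app:ex} shows that this combination can produce infinitely many mistakes, so a restriction such as \eqref{eq:cond} is necessary.

Theorem~\ref{thm:main} does cover their formula for $\lambda$ when $\epsilon_1$ is slightly smaller. That formula gives $\lambda^2\le\epsilon_1\ln(1/\epsilon_1)\le1$ and $\beta\le\epsilon_1\sqrt{\ln\epsilon_1/\ln\gamma_E}$. With $\xi=\epsilon(1-\gamma)$, condition \eqref{eq:cond} then holds for $\epsilon_1=c\,\xi/\sqrt{\ln(e/\xi)}$, where $c>0$ depends only on $\gamma_E$. For fixed $\gamma_E$, this multiplies \eqref{eq:new} by $O(\ln^{3/2}(e/\xi))=O(1/\xi)$, which is still within \eqref{eq:old}.

\section{Conclusion}

The PAC guarantee for Directed Delayed Q-learning follows from a telescoping sum and one supermartingale. The same proof gives \eqref{eq:new} for ordinary Delayed Q-learning, as noted at the end of Appendix~\ref{app:proof}. For that algorithm the exponent of $\epsilon$ matches the $\Omega(\epsilon^{-3}/\ln(1/\delta))$ lower bound of \citet[Theorem~2]{dong}.

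\begin{thebibliography}{99}
\bibitem[Freedman(1973)]{freedman} D. Freedman. Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Annals of Probability}, 1, 1973.
\end{thebibliography}

\appendix
\section{Analysis}\label{app:proof}

We use two classical inequalities.
\begin{itemize}
\item \citet{hoeffding}: the mean of $n$ i.i.d.\ variables in $[0,B]$ exceeds its expectation by $u>0$ or more with probability at most $e^{-2nu^2/B^2}$. The same holds for the lower tail.
\item \citet{ville}: a nonnegative supermartingale satisfies $\Pr(\sup_tZ_t\ge z)\le\EE Z_1/z$ for $z>0$.
\end{itemize}
The following statement takes the place of the general PAC-MDP theorem.

\begin{theorem}\label{thm:tool}
Let $p_t\in[0,1]$ be $\mathcal F_t$-measurable and $x_t\in[0,1]$ be $\mathcal F_{t+1}$-measurable, with $p_t\le\EE_t[x_t+\gamma p_{t+1}]$ for all $t\ge1$. With probability at least $1-\delta/2$,
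\[
(1-\gamma)\sum_tp_t\le3\sum_tx_t+3\ln(3/\delta).
\]
\end{theorem}

\begin{proof}
For $x,p\in[0,1]$ we have $1-x\le e^{-x}\le1-x/2$ and $2\le3-\gamma p\le3$. Hence
\[
\EE_t\bigl[(3-\gamma p_{t+1})e^{-x_t}\bigr]\le\EE_t[3-\gamma p_{t+1}-x_t]\le3-p_t\le(3-\gamma p_t)e^{-(1-\gamma)p_t/3}.
\]
So $Z_t=(3-\gamma p_t)\exp\sum_{u<t}\bigl((1-\gamma)p_u/3-x_u\bigr)$ is a nonnegative supermartingale with $Z_1\le3$. With probability at least $1-\delta/2$ it stays below $6/\delta$, and then its exponential factor stays below $3/\delta$. Take logarithms and let $t\to\infty$.
\end{proof}

Put $B=H+1=\kappa\epsilon_1$, and note that $m\ge\kappa\ge1$. Each entry of $Q'$ starts at $H+\lambda\le B$, stays nonnegative, and falls by at least $\epsilon_1$ when updated. Thus $Q'_t$, $V'_t$ and $\T V'_t$ are nonincreasing in $t$ and lie in $[0,B]$, since $1+\gamma B\le B$. Each pair is updated at most $\kappa$ times. By (L2), the numbers of successful, failed and unfinished attempts add up to at most
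\[
SA\kappa+2SA(1+SA\kappa)+SA\le6(SA)^2\kappa.
\]

\begin{definition}
For an attempt of $(s,a)$ whose first visit is at time $\tau$, let $\hat\T_nf$ be the mean of $r+\gamma f(s')$ over its first $n$ visits. \textbf{Event G} is that, for every attempt and every $n$ it reaches,
\[
\hat\T_nV^*\ge Q^*(s,a)-\rho/\sqrt n
\qquad\text{and}\qquad
\hat\T_nV'_\tau\le\T V'_\tau(s,a)+\rho/\sqrt n.
\]
\end{definition}

\begin{lemma}\label{lem:G}
Event G has probability at least $1-\delta/2$.
\end{lemma}

\begin{proof}
Give each pair an independent i.i.d.\ list of outcomes $(r,s')$, one of which is read at each visit. The start $\tau$ of the $j$-th attempt overall is a stopping time. Given $\mathcal F_\tau$ with $\tau<\infty$, the pair and the function $V'_\tau$ are fixed, and the next $m$ entries of the pair's list are i.i.d. The attempt reads an initial segment of these entries. By Hoeffding's inequality, for each $j$ and $n\le m$, each of the two bounds is violated with probability at most $e^{-2\rho^2/B^2}=e^{-2m/\kappa^2}$. A union bound gives
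\[
12(SA)^2\kappa\cdot me^{-m/\kappa^2}\cdot e^{-m/\kappa^2}
\le12(SA)^2\kappa\cdot\kappa^2\cdot\Bigl(\frac{\delta}{3SA\kappa}\Bigr)^3\le\frac\delta2.\qedhere
\]
\end{proof}

The first half of G gives optimism.

\begin{lemma}\label{lem:opt}
On G, we have $V'_t\ge V^*$ for all $t$.
\end{lemma}

\begin{proof}
Initially $Q=H\ge Q^*$. If $Q\ge Q^*$ has held up to an update, the new entry is at least $\hat\T_nV^*+\rho/\sqrt n\ge Q^*(s,a)$. Hence $Q'_t\ge Q_t\ge Q^*$ for all $t$.
\end{proof}

The second half controls the Bellman errors along the trajectory. Let
\[
\Delta_t=Q'_t(s_t,a_t)-\T V'_t(s_t,a_t)\le B,\qquad\theta=3\epsilon_1+\beta.
\]

\begin{lemma}\label{lem:sum}
On G, we have $\sum_t(\Delta_t-\theta)^+\le7SAmB$.
\end{lemma}

\begin{proof}
Fix a pair $(s,a)$ and put $y_t=\T V'_t(s,a)$. We show that its visits contribute at most $7mB$.

During an attempt begun at time $\tau$, the entry $Q'(s,a)$ is constant and $\max_{a'}Q_t(\cdot,a')\le V'_t\le V'_\tau$. So G gives $\tilde Q\le y_\tau+\rho/\sqrt n$ at the $n$-th visit. If test \eqref{eq:test} is not met at that visit, then by \eqref{eq:beta},
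\begin{equation}\label{eq:key}
\Delta_\tau<\epsilon_1+\beta+2\rho/\sqrt n.
\end{equation}
Taking $n=m$ shows that a failed attempt has $\Delta_\tau<\theta$. By (L1), a discarded visit has the same Bellman error as the start of a failed attempt, so it contributes nothing.

Any other visit $t$ belongs to an attempt, begun at some time $\tau$, and
\[
(\Delta_t-\theta)^+\le(\Delta_\tau-\theta)^++(y_\tau-y_t).
\]
The attempts of the pair occupy disjoint time intervals and have at most $m$ visits each, while $y$ is nonincreasing in $[0,B]$. So the terms $y_\tau-y_t$ sum to at most $mB$.

The terms $(\Delta_\tau-\theta)^+$ vanish on failed attempts, and there are at most $\kappa+1$ other attempts. If one of them has $n+1$ visits, then either $n=0$ or \eqref{eq:key} holds for this $n$. In both cases
\[
(n+1)(\Delta_\tau-\theta)^+\le B+2\rho\sqrt n\le3m\epsilon_1.
\]
These terms therefore sum to at most $3(\kappa+1)m\epsilon_1\le6mB$.
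\end{proof}

It remains to apply Theorem~\ref{thm:tool} to the gap between the estimated and actual values.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let
\[
g_t=V'_t(s_t)-v_t-\theta H\le B,\qquad D_t=Q'_t(s_t,a_t)-Q'_{t+1}(s_t,a_t)\in[0,B].
\]
Then $V'_t\le V'_{t+1}+D_t$ and $\sum_tD_t\le SAB$. Since $a_t$ is greedy,
$V'_t(s_t)=\Delta_t+\EE_t[r_t+\gamma V'_t(s_{t+1})]$.
Subtracting $v_t=\EE_t[r_t+\gamma v_{t+1}]$ and $\theta H=\theta+\gamma\theta H$, and taking positive parts, gives
\[
g_t^+\le\EE_t\bigl[(\Delta_t-\theta)^++D_t+\gamma g_{t+1}^+\bigr].
\]
This holds whether or not G occurs. Apply Theorem~\ref{thm:tool} with $p_t=g_t^+/(2B)$ and $x_t=((\Delta_t-\theta)^++D_t)/(2B)$. By Lemma~\ref{lem:G}, its conclusion and G hold together with probability at least $1-\delta$. In that case Lemma~\ref{lem:sum} and $m\ge\ln(3/\delta)$ give
\[
(1-\gamma)\sum_tg_t^+\le3(7SAmB+SAB)+6B\ln(3/\delta)\le30SAmB.
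\]
At a mistake, Lemma~\ref{lem:opt} and \eqref{eq:cond} give $(1-\gamma)g_t>\epsilon(1-\gamma)-\theta\ge\epsilon_1$. So there are at most $30SAmB/\epsilon_1=30SAm\kappa$ mistakes.

The particular parameters in the theorem satisfy $\beta\le\epsilon_1$ and $\kappa\le10H^2/\epsilon$, which yields \eqref{eq:cond} and \eqref{eq:new}.
\end{proof}

\paragraph{The fully delayed version.} Suppose test \eqref{eq:test} is made only at $n=m$; with $\lambda=0$ this is Delayed Q-learning. Only the last paragraph of the proof of Lemma~\ref{lem:sum} changes. On G, a successful attempt sets $Q'(s,a)$ to at most $y_\tau+2\epsilon_1+\beta$, so it lowers this entry by at least $(\Delta_\tau-\theta)^+$. The terms $(\Delta_\tau-\theta)^+$ thus sum to at most $mB$ over the visits of successful attempts, and to at most $mB$ over an unfinished one. Theorem~\ref{thm:main} holds unchanged.

\section{The Size of the Bonus}\label{app:ex}

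This section is not used in the proof above. It shows why the parameters of \citet{oh} must be adjusted.

\begin{proposition}
Let $\gamma=0$, $\epsilon_1=\epsilon/4$ and $\lambda=\epsilon_1\sqrt{\log_\eta\epsilon_1}$. Choose $m$ so that $\rho\to\infty$ as $\epsilon\to0$, as both their choice and ours do. Fix an integer $k\ge6$. For all small $\epsilon$, there are $\gamma_E\in(0,1)$ and an MDP with $S=A=2$ on which, with probability at least $1/2$,
\[
V^*(s_t)-v_t=(k-1)\epsilon_1>\epsilon\quad\text{for all large }t.
\]
\end{proposition}

\begin{proof}
As $\epsilon\to0$, we have $\lambda\to0$ and $h:=\epsilon_1/(k\lambda)\to0$. Take $\gamma_E=\eta^h$ and put $\phi_j=\phi(\eta\gamma_E^j)=\lambda/\sqrt{1+jh}$. For fixed $j$, $(\lambda-\phi_j)/\epsilon_1\to j/(2k)$. So for small $\epsilon$ and $J=2k(k+3)$,
\[
\phi_k>\lambda-\epsilon_1,\qquad\phi_J\le\lambda-(k+2)\epsilon_1.
\]
At the initial state $s$, action $1$ pays $1$ and leads to $z$, while action $2$ pays $1-(k-1)\epsilon_1$ and stays at $s$. Both actions at $z$ pay $0$, lead to $s$ with probability $q>0$, and otherwise stay at $z$.

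\emph{Action $2$ keeps a large bonus.} Since it is a self-loop, $E(s,2)\ge\eta\gamma_E^j$ after $j$ updates of this pair. For $j\le k$ this gives
\begin{equation}\label{eq:stuck}
Q'(s,2)\ge1-(k-1)\epsilon_1+\phi_k>1+\lambda-k\epsilon_1.
\end{equation}
The entry starts at $1+\lambda$, so a $k$-th update is impossible, and \eqref{eq:stuck} holds forever.

\emph{The $E$-values at $z$ decay.} Consider the deterministic run that stays at $z$ until an attempt fails. Within each attempt, $\tilde Q=0$ and $\tilde E=\gamma_E\max_aE(z,a)$ are constant. An update requires $\rho/\sqrt n\le2$, so $n\ge\rho^2/4\to\infty$. The test was not met at $n-1$, so the update lowers $Q'$ by less than $\epsilon_1+\rho/\sqrt{n-1}-\rho/\sqrt n=o(1)$, uniformly over updates.

Only a largest entry at $z$ is ever lowered, and both entries go from $1+\lambda$ to below $2\epsilon_1+\lambda=o(1)$. Hence the number of switches between the two actions tends to infinity. Any period in which both are updated multiplies $\max_aE(z,a)$ by at most $\gamma_E$. For small $\epsilon$, the run therefore ends with $\max_aE(z,a)\le\eta\gamma_E^J$.

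Choose $q$ so small that, with probability at least $1/2$, the first stay at $z$, if there is one, completes this run. On that event $z$ is never updated again. Indeed, $E(s,2)\ge\eta\gamma_E^k\ge\max_aE(z,a)$, so a transition to $s$ can only raise $\tilde E$ and make the test harder to meet.

\emph{Action $1$ is abandoned.} On the same event, suppose $(s,1)$ is visited infinitely often. By (L2) and (L1), it fails an attempt begun after the last update of any pair. Then
\[
Q'(s,1)<1+2\epsilon_1+\phi_J\le1+\lambda-k\epsilon_1<Q'(s,2),
\]
although action $1$ was greedy, a contradiction. The agent returns from $z$ almost surely, so it eventually plays action $2$ at $s$ forever.
\end{proof}

\end{document}
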